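# The Price of Heterogeneity in Distributed Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed self-supervised learning (D-SSL) is often reported to tolerate non-IID data. The theory behind this belief describes the minimizer of an averaged loss, so it does not account for local training or model merging. We analyze the training algorithms themselves, for linear encoders and with no similarity assumption on the clients. We prove that federated masked reconstruction with a proximal alignment term converges globally and never loses a feature. Relative to centralized training, the cost of linear probing grows by a factor of at most $1+\tau/3$, where $\tau$ measures the amount of local training. Over the class of reconstruction losses, this factor is exact for every $\tau$. The guarantee fails if any one ingredient is changed. A contrastive loss with local negatives can collapse the representation to rank one. Without alignment, FedAvg can erase a feature. Without a server, the merged model can be exactly zero although every local model is nearly optimal. The heterogeneity needed for this last failure has order $(\rho/\eta)^{1/4}$, where $\rho$ is the spectral gap and $\eta$ the step size, and high average connectivity does not prevent it.

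## 1 Introduction

Unlabeled data are usually spread over many clients whose distributions differ. D-SSL trains one encoder on such data without collecting them. Its designer chooses a loss, typically contrastive learning (CL) or masked image modeling (MIM), and an architecture, either federated learning (FL) or decentralized learning (DecL). The designer also decides whether to align local models with the global one.

Wang et al. (2023) and Chen et al. (2026) began a theory of these choices. For linear encoders and a particular label-skewed distribution, they study the subspace that minimizes the averaged loss. Chen et al. conclude that MIM is more robust than CL and that robustness grows with average connectivity, and they propose an alignment regularizer. However, an objective in one shared matrix cannot show what happens when clients drift apart and are then averaged. Experiments show that dimensions of the representation can collapse in this process (Shi et al., 2023; Liao et al., 2024). This leaves a basic question open:

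<p align="center"><b><i>Which D-SSL algorithms keep every feature, however the data are split?</i></b></p>

We answer it for linear encoders by comparing one framework with its three natural variants.

| Loss | Training | Worst case over client data |
|---|---|---|
| MIM | FL with alignment | Probe cost grows by at most $1+\tau/3$ (Theorem 4.2) |
| **CL** | FL with alignment | Encoder has rank one (Theorem 4.4) |
| MIM | **DecL** | Merged encoder is zero (Theorem 4.5) |
| MIM | **FL without alignment** | A feature is erased (Theorem 5.1) |

Our contributions are as follows.

1. We prove global linear convergence of aligned federated reconstruction for any heterogeneity and any amount of local training, and we determine its exact price of heterogeneity.
2. For the SimSiam surrogate used in the earlier theory, we extend the feature guarantee to encoders of every width.
3. We show that local negatives, or the removal of alignment, make the price infinite.
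4. We identify a failure of decentralized merging and determine its heterogeneity threshold up to constants.

## 2 Related Work

**Self-Supervised Learning.** We use linear versions of the denoising and masked autoencoder losses (Vincent et al., 2008; He et al., 2022) and of the spectral contrastive loss (HaoChen et al., 2021). All are convex in the Gram matrix of the encoder. We use the known principle that rank-deficient second-order stationary points of such problems are optimal (Burer & Monteiro, 2003; Journée et al., 2010).

**Distributed Learning.** The algorithms we study are FedAvg (McMahan et al., 2017), FedProx (Li et al., 2020) and D-PSGD (Lian et al., 2017). Their fixed points are known to be biased, and the last two are known to minimize penalized objectives (Yuan et al., 2016; Pathak & Wainwright, 2020). General nonconvex analyses, including those without similarity assumptions (Yuan & Li, 2022), bound gradient norms. They cannot exclude collapse, because the zero encoder is stationary. Collins et al. (2022) prove that FedAvg learns a representation when supervised tasks share one.

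Our iteration resembles the Bures–Wasserstein barycenter iteration of Álvarez-Esteban et al. (2016). Ma & Obuchi (2026) use related geometry for federated regression heads. Our DecL example draws on twisted states of oscillator rings (Wiley et al., 2006) and on parallel transport of matrix square roots (Uhlmann, 1986).

**Distributed SSL.** The closest works are Wang et al. (2023) and Chen et al. (2026). Jing et al. (2024) observe that local contrastive losses do not average to the pooled loss. Theorem 4.4 shows that this mismatch can remove all features but one. Shi et al. (2023) trace global collapse to collapse of the local models. Theorem 4.5 gives a different mechanism, in which no local model collapses.

## 3 Problem Setup

There are $N$ clients, and $\mathbb E_i$ or a bar denotes the average over them. An encoder is a matrix $W\in\mathbb R^{c\times d}$ with Gram matrix $M=W^\top W$. Client $i$ has loss $f_i(W)=\ell_i(M)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite.

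### 3.1 Distributed Training

**Aligned FL (FedProx).** For a parameter $\tau>0$, each round computes
$$V_i\in\arg\min_V\Big\{f_i(V)+\tfrac1{2\tau}\|V-W^t\|_F^2\Big\},\qquad W^{t+1}=\mathbb E_iV_i .$$
This is alternating minimization of
$$\Phi(W,V_1,\dots,V_N)=\mathbb E_i\Big[f_i(V_i)+\tfrac1{2\tau}\|V_i-W\|_F^2\Big].$$
The penalty measures the mean squared distance between local and global features of an isotropic input. It has the same purpose as the MAR regularizer of Chen et al. (2026), though a different form. A larger $\tau$ lets clients train further.

**FL without alignment (FedAvg).** Each client takes $K$ gradient steps of size $\eta$ on $f_i$ from $W^t$, and the server averages the results.

**DecL (D-PSGD with exact gradients).** Let $P$ be a symmetric stochastic matrix supported on a connected network. Its spectral gap $\rho$ is the smallest nonzero eigenvalue of $I-P$. Clients update $W_i\leftarrow\sum_jP_{ij}W_j-\eta\nabla f_i(W_i)$, and the output is $\bar W=\mathbb E_iW_i$. The update is gradient descent with step $\eta$ on
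$$\Psi(W_1,\dots,W_N)=\sum_if_i(W_i)+\frac1{2\eta}\sum_{i<j}P_{ij}\|W_i-W_j\|_F^2 .$$

### 3.2 Non-IID Data and Objectives

**Non-IID Client Data.** Client $i$ draws $x$ from an arbitrary distribution, which may be empirical, and forms a view $z$ with $\mathbb E[z\mid x]=x$. Put $C_i=\mathbb E\,xx^\top$ and $A_i=\mathbb E\,zz^\top\succeq C_i$. *Masking with ratio $p\in(0,1)$* deletes coordinates independently with probability $p$ and divides the rest by $1-p$. It gives
$$A_i=C_i+\beta\operatorname{diag}(C_i),\qquad\beta=p/(1-p).$$
Additive noise realizes every pair $A_i\succeq C_i\succeq0$.

**MIM Formulation.** A tied decoder $W^\top$ reconstructs the whole input, with error $\mathcal R_i(W)=\mathbb E|W^\top Wz-x|^2$. Up to a constant, $\mathcal R_i/4$ equals
$$\ell_i(M)=\tfrac14\operatorname{tr}(MA_iM)-\tfrac12\operatorname{tr}(C_iM).\tag{1}$$
The gradient is $\nabla f_i(W)=WG_i(M)$, where $G_i(M)=\frac12(A_iM+MA_i)-C_i$. For $A_i=I$, loss (1) is half the SimSiam objective of Wang et al. (2023) and Chen et al. (2026). We call this case the *surrogate*.

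**CL Formulation.** Let $z^+$ be an independent view of the same input, and $z^-$ a view of an independent input on the same client. The spectral contrastive loss is
$$\tfrac14\mathbb E\langle Wz,Wz^-\rangle^2-\tfrac12\mathbb E\langle Wz,Wz^+\rangle=\tfrac14\operatorname{tr}(MA_iMA_i)-\tfrac12\operatorname{tr}(C_iM).\tag{2}$$
Its gradient is $WG_i(M)$ with $G_i(M)=A_iMA_i-C_i$.

**Assumption 3.1.** We have $0\preceq C_i\preceq A_i\preceq I$. For some $\sigma,\mu>0$, we have $A_i\succeq\sigma I$ and $\bar C\succeq\mu I$.

The upper bound only fixes the scale. Each $C_i$ may have rank one, and different clients may be unrelated.

## 4 Theoretical Insights

All proofs are in Appendix A.

### 4.1 Aligned Federated MIM Never Loses a Feature

The representability vector of the earlier work records which directions lie in the row space of $W$. We also measure how strongly they are represented.

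**Definition 4.1** (Probe cost). Draw $\theta$ from the pooled data. The probe cost of $W$ is the mean squared norm of the smallest linear probe that computes $x\mapsto\theta^\top x$ from $Wx$:
$$\mathcal P(W)=\mathbb E_\theta\min\{|a|^2:W^\top a=\theta\}=\operatorname{tr}(M^{-1}\bar C).$$
It is infinite when $M$ is singular. Let $W_{\rm cen}$ minimize the loss on the pooled data. The *price of heterogeneity* of a method is the supremum, over client data, of $\mathcal P(W)/\mathcal P(W_{\rm cen})$ in the limit of training.

For loss (1), $M_{\rm cen}$ is the positive definite solution of $\bar AM+M\bar A=2\bar C$. Hence $\mathcal P(W_{\rm cen})=\operatorname{tr}\bar A$.

**Theorem 4.2** (Exact price of heterogeneity). *Consider loss (1) under Assumption 3.1, with $c\ge d$ and any $\tau>0$. Put $b=1+\tau$. There is a matrix $0\prec M_\tau\preceq I$, depending only on the data and $\tau$, with the following properties.*

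1. *Let $\|W^0\|\le1$, and let its $d$-th singular value be $s_0>0$. Aligned FL converges to an encoder $W_\tau$ with Gram matrix $M_\tau$, and*
$$\|M^t-M_\tau\|_F^2\le\frac{18b^4d}{\sigma}\exp\Big(-\frac{\tau\sigma\mu^2}{72b^8}(t-t_0)\Big),\qquad t_0=1+\frac{80\tau b^5d}{\mu^3}+\frac{4b}{\tau\mu}\log\frac1{s_0}.$$
*If $c>d$, every second-order stationary point of $\Phi$ has $W^\top W=M_\tau$.*

2. *The probe cost and the pooled reconstruction error satisfy*
$$\mathcal P(W_\tau)\le\Big(1+\frac\tau3\Big)\mathcal P(W_{\rm cen}),\qquad\bar{\mathcal R}(W_\tau)\le(1+2\tau)\,\bar{\mathcal R}(W_{\rm cen}).$$
*For the surrogate, the first bound holds in every direction: $M_\tau\succeq M_{\rm cen}/(1+\tau/3)$.*

3. *For every $\tau$, the supremum of $\mathcal P(W_\tau)/\mathcal P(W_{\rm cen})$ over all $d$, $N$ and $(A_i,C_i)$ satisfying Assumption 3.1 equals $1+\tau/3$.*

The factors in part 2 do not depend on $d$, $N$, $\sigma$, $\mu$ or the differences between clients.

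The main intuition is that a client multiplies the encoder by a positive definite matrix $T_i$. If a unit direction $v$ is missing from the encoder, reconstruction forces $v^\top T_iv\ge1$, even on a client that never sees $v$. The inequality is strict on a client that does see it. So the clients cannot jointly keep a feature suppressed.

For the surrogate, this argument also handles narrow encoders.

**Theorem 4.3** (Any width). *Consider the surrogate with $0\preceq C_i\preceq I$, any $\tau>0$ and any $c\ge1$. Here $\bar C$ may be singular. At every second-order stationary point of $\Phi$,*
$$W^\top W\succeq\frac{\bar C}{1+\tau/3}-\varepsilon_cI,\qquad\varepsilon_c=128\sqrt{\frac{\mathbb E_i\|C_i\|_F^2}{c}} .$$
*If $c>\operatorname{rank}\bar C$, this holds with $\varepsilon_c=0$, and the row space of $W$ equals the range of $\bar C$.*

For inputs of norm at most one, $\varepsilon_c\le128/\sqrt c$ in every dimension. Let $v$ be a unit eigenvector of $\bar C$ with eigenvalue $\lambda>0$. Testing the inequality on the projection of $v$ onto $\ker W$ shows that its representability, the squared norm of its projection onto the row space, is at least $1-(1+\tau/3)\varepsilon_c/\lambda$.

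### 4.2 Local Negatives Can Collapse CL to One Dimension

**Theorem 4.4** (Collapse of CL). *Fix $c>d\ge2$, a masking ratio $p$, and $\bar\tau>0$. There are client data satisfying Assumption 3.1 for which loss (2) behaves as follows.*

1. *Each client's own optimum has rank $d$, and $M_{\rm cen}$ is a positive multiple of $I$.*
2. *For every $\tau\le\bar\tau$, every second-order stationary point of $\Phi$ has $\operatorname{rank}W=1$.*

On the same data and masks, MIM obeys Theorem 4.2. The collapse persists as $\tau\to0$, so tighter synchronization does not cure it. This gives a strong form of the ordering proposed by Chen et al. (2026). It also locates the cause in the local negatives, since their SimSiam surrogate has none and is robust.

### 4.3 Impact of the Network: A Fourth-Root Law

Fix constants $a,\gamma\in(0,1]$. Call the data *$\delta$-isotropic* if $\|A_i-aI\|\le\delta$ and $\|C_i-a\gamma I\|\le\delta$ for all $i$. Implied constants below depend only on $a$ and $\gamma$.

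The network $\mathcal G(N,n)$ places $n\ge4$ equal groups of clients on a cycle and joins all pairs of clients in adjacent groups. It has $P_{ii}=3/4$ and weight $n/(8N)$ on each edge, so $\rho=\frac14(1-\cos\frac{2\pi}n)$.

**Theorem 4.5** (Threshold for decentralized merging). *Consider loss (1).*

1. *On every network, for $c\ge d$ and $\delta$-isotropic data with $\delta$ small enough, every global minimizer of $\Psi$ satisfies*
$$\tfrac1d\|\bar W^\top\bar W-M_{\rm cen}\|_*=O\big(\delta^2+\delta^4\eta/\rho\big).$$

2. *Take the surrogate with $(a,\gamma)=(1,\frac12)$, or masking with any ratio $p$ and $(a,\gamma)=(\frac12,1-p)$. Let $d=4$, $c>8$ and $\eta\le1/30$. On $\mathcal G(N,n)$ with $\rho/\eta$ small enough, there are $\delta$-isotropic data satisfying Assumption 3.1, with $\delta=O((\rho/\eta)^{1/4})$, for which the following holds. From almost every initialization with all $\|W_i\|\le1$, DecL converges to a global minimizer of $\Psi$ at which*
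$$\|W_i^\top W_i-M_{\rm cen}\|=O\big((\rho/\eta)^{1/4}\big)\ \text{ for all }i,\qquad\bar W=0.$$

The loss determines an encoder only up to a rotation. Heterogeneity of size $\delta$ makes neighbors prefer a relative rotation that is quadratic in $\delta$. These rotations accumulate along the network until the local encoders cancel.

For given $\delta$ and $\eta$, part 2 needs only a constant $n$. Each client then has $2N/n=\Omega(N)$ neighbors. By part 1, a bounded-degree expander has error $O(\delta^2)$ on the same data. So average connectivity does not determine the robustness of constant-step training.

## 5 The Role of Alignment: FedAvg Can Erase a Feature

FedAvg with $\eta K=\tau$ is often treated as interchangeable with FedProx. For representation learning the two differ qualitatively.

**Theorem 5.1** (Collapse of FedAvg). *Take the surrogate, or loss (1) with masking ratio close enough to one. Let $c\ge d=3$, and let $W^0$ have a density supported in $\{\|W\|\le1\}$. There are distributions $\mathcal D_0,\mathcal D_1$ and a horizon $\tau$ such that the following holds for every large enough $K$, with $\eta=\tau/K$. Give $\mathcal D_1$ to one client and $\mathcal D_0$ to the other $N-1$. Then Assumption 3.1 holds, but with probability tending to one as $N\to\infty$, FedAvg drives $\lambda_{\min}(M^t)$ to zero geometrically.*

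The feature at stake is held only by the minority client, and that client's own updates remove it. A long run of gradient steps multiplies the encoder by a product of noncommuting positive definite matrices. The quadratic form of such a product can be negative on the missing direction. Alignment replaces the product by a single positive definite matrix.

## 6 Conclusion

Aligned federated reconstruction has price of heterogeneity exactly $1+\tau/3$. The price becomes infinite with local negatives, without alignment, or with constant-step decentralized merging.

These results concern linear encoders, a tied decoder that reconstructs the whole input, full participation and exact gradients. The rate in Theorem 4.2 assumes exact local minimization and is not optimized. The examples attaining $1+\tau/3$ use additive noise, so the constant may be smaller for a fixed masking ratio. Theorem 4.5(2) covers arbitrarily small independent perturbations of a common initialization, but not an exactly common one. Nonlinear encoders and untied decoders remain open.

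## A Appendix: Full Proofs

### A.1 Basic Tools

**Fact A.1** (Absil et al., 2005; Lee et al., 2016; Panageas & Piliouras, 2017). Let $\psi$ be a polynomial and $\mathcal K$ a compact convex set with nonempty interior. Suppose gradient descent with step $\eta$ maps $\mathcal K$ into itself, and $\eta\|\nabla^2\psi\|<1$ on $\mathcal K$. Then it converges to a stationary point from every start in $\mathcal K$. From almost every start, the limit is second-order stationary.

**Lemma A.2** (Burer–Monteiro principle). *Let $\phi$ be smooth and convex on symmetric matrices. If $U$ is second-order stationary for $\phi(U^\top U)$ and $U^\top q=0$ for a unit vector $q$, then $U$ is a global minimizer.*

*Proof.* Stationarity gives $U\nabla\phi=0$. The second derivative along $qy^\top$ is $2y^\top\nabla\phi\,y$, so $\nabla\phi\succeq0$. These are the optimality conditions on the positive semidefinite cone. ∎

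The lemma applies to $\Phi$ and $\Psi$, with $U$ the matrix of all encoders placed side by side.

**Lemma A.3.** *For loss (1) or (2), consider a second-order stationary point of $\Phi$ with $\operatorname{rank}V_i<c$ for all $i$. Then $W,V_1,\dots,V_N$ have a common left null vector, and the point is a global minimizer.*

*Proof.* Put $B_i=I+\tau G_i(V_i^\top V_i)$. Stationarity gives $V_iB_i=W$. Take a unit $q$ with $V_i^\top q=0$, and perturb only $V_i$ and $W$, along $qy^\top$ and $qv^\top$. The Hessian condition reads
$$y^\top B_iy-2y^\top v+N|v|^2\ge0 .$$
So $B_i\succeq I/N$, and every $V_i$ has the same column space as $W$. Apply Lemma A.2. ∎

**Lemma A.4.** *For loss (1), suppose $\|A-I\|\le3/4$, $R^2\ge4\|C\|$ and $h\le1/(3R^2)$. Then $W\mapsto W-h\nabla f(W)$ maps $\{\|W\|\le R\}$ into itself.*

*Proof.* The function $s-hs^3$ increases on $[0,R]$, so $\|W(I-hM)\|\le R-hR^3$. Also $\|W(G(M)-M)\|\le\frac34R^3+R\|C\|\le R^3$. ∎

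### A.2 Proof of Theorem 4.2

**The local step.** Drop the client index. Let $W$ have rank $d$ and $\|W\|\le1$. Let $V$ solve the client's problem, and put $S=V^\top V$ and $B=I+\tau G(S)$. Stationarity gives $VB=W$. So $B$ is invertible, $V$ has rank $d$, and
$$V=WT,\qquad M=BSB,\qquad T:=B^{-1}.$$
Replacing $V$ by $(I-2qq^\top)V$, for a unit $q$, preserves $f$. Minimality therefore gives $q^\top VBV^\top q\ge0$ for all $q$. Hence $B\succ0$.

Suppose $Sv=s^2v$ with $|v|=1$ and $s>1$. Then $v^\top G(S)v=s^2v^\top Av-v^\top Cv\ge0$, so
$$s\ge\langle Vv,Wv\rangle=s^2v^\top Bv\ge s^2,$$
a contradiction. Thus $\|V\|\le1$ and $B\preceq bI$. It follows that every iterate $W^{t+1}=W^t\bar T$ has rank $d$ and norm at most one.

**The key inequality.** For $x>0$,
$$x^3-x^2+x^{-1}-1=(x-1)^2(x+1+x^{-1})\ge3(x-1)^2.\tag{3}$$
For any symmetric $B$ and $0\preceq C\preceq I$, we have $|C^{1/2}v|\le|C^{1/2}Bv|+|(B-I)v|$. By Cauchy–Schwarz,
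$$BCB+\frac3\tau(B-I)^2\succeq\frac{C}{1+\tau/3}.\tag{4}$$
The definition of $B$ gives $\frac12B(AS+SA)B=BCB+(B^3-B^2)/\tau$. Applying (3) to the eigenvalues of $B$, and then (4), yields
$$\frac{T-I}\tau+\frac12B(AS+SA)B\succeq\frac{C}{1+\tau/3}.\tag{5}$$
For a unit vector $v$, $v^\top BASBv=\langle VABv,Wv\rangle\le b|Wv|$. Averaging (5) over clients gives
$$v^\top\bar Tv\ge1+\tau\big(\mu/b-b|Wv|\big).\tag{6}$$

**Strong convexity in the Gram matrix.** Write $\varphi(V,W)=f(V)+\frac1{2\tau}\|V-W\|_F^2$. Let $V',W'$ be arbitrary, with Gram matrices $S',M'$. We have
$$\ell(S')\ge\ell(S)+\tfrac12\langle G(S),S'-S\rangle+\tfrac\sigma4\|S'-S\|_F^2,$$
$$\tau\langle G(S),S'\rangle+\|V'-W'\|_F^2=\langle I-T,M'\rangle+\|(V'B-W')T^{1/2}\|_F^2 .$$
The last square vanishes at $(V,W)$. Therefore
$$\varphi(V',W')\ge\varphi(V,W)+\frac{\langle I-T,M'-M\rangle}{2\tau}+\frac\sigma4\|S'-S\|_F^2+\frac{\|(V'B-W')T^{1/2}\|_F^2}{2\tau}.\tag{7}$$
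This uses only $B=I+\tau G(S)\succ0$ and $VB=W$.

Let $F(M)=\mathbb E_i\min_V\varphi_i(V,W)$. It is continuous in $W$ and, by rotation invariance, depends only on $M$. Suppose $0\prec M'\preceq I$ and $V'$ solves the client's problem at $W'$. From $M'=B'S'B'$ and $\|B'-B\|_F\le\tau\|S'-S\|_F$, we get $\|M'-M\|_F\le3b^2\|S'-S\|_F$. So (7) implies
$$F(M')\ge F(M)+\frac{\langle I-\bar T,M'-M\rangle}{2\tau}+\alpha\|M'-M\|_F^2,\qquad\alpha=\frac\sigma{36b^4}.\tag{8}$$

**Convergence.** Let $F_*$ be the infimum of $F$ over $0\prec M\preceq I$. Put $e_t=F(M^t)-F_*$, and let $s_t$ be the $d$-th singular value of $W^t$. Since $\ell_i\ge-d/4$ and $\ell_i(M^0)\le d/4$, we have $e_0\le d/2$.

Minimizing the right side of (8) gives $\|I-\bar T\|_F^2\ge16\tau^2\alpha e_t$. Averaging the local models lowers $\Phi$ by $\frac1{2\tau}\|W^{t+1}-W^t\|_F^2$. Hence
$$e_t-e_{t+1}\ge\frac1{2\tau}\|W^{t+1}-W^t\|_F^2\ge8\tau\alpha s_t^2e_t.\tag{9}$$

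It remains to show that $s_t$ is rarely small. Put $h=\mu/(4b^2)$, and call round $t$ *calm* if $\|W^{t+1}-W^t\|_F\le h$. By (9), at most $R=\tau d/h^2$ rounds are not calm.

Choose a unit $v$ with $|W^{t+1}v|=s_{t+1}$. Then
$$s_{t+1}\ge s_t\,v^\top\bar Tv\ge s_t/b .$$
If the round is calm and $s_{t+1}<h$, then $|W^tv|\le2h$, and (6) gives $s_{t+1}\ge s_t(1+\tau\mu/(2b))$.

Consider $u_t=\max\{0,\log(h/s_t)\}$. It rises by at most $\log b\le\tau$ in a round that is not calm, and it never rises in a calm round. It falls by at least $\tau\mu/(4b)$ in a calm round with $s_{t+1}<h$. So the number of $t$ with $s_t<h$ is at most
$$1+R+\frac{4b}{\tau\mu}(u_0+\tau R)\le t_0 .$$
By (9), $e_t\le\frac d2\exp(-8\tau\alpha h^2(t-t_0))$.

The steps $\|W^{t+1}-W^t\|_F\le\sqrt{2\tau e_t}$ are summable, so $W^t$ converges to some $W_\tau$. Its Gram matrix satisfies $h^2I\preceq M_\tau\preceq I$ and $F(M_\tau)=F_*$. The first inequality of (9), applied at $W_\tau$, forces $\bar T=I$ there. Now (8) gives $\alpha\|M^t-M_\tau\|_F^2\le e_t$, which is the stated rate.

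Finally, average (7) at $W_\tau$. The linear term vanishes, so $W_\tau$ and its local models minimize $\Phi$. Any other minimizer has $S_i'=S_i$ and $W'=V_i'B_i$, and hence $M'=M_\tau$. So $M_\tau$ does not depend on $W^0$, and Lemma A.3 completes part 1.

**The price.** Work at $M=M_\tau$. Multiply (5) by $M^{-1}$, take traces and average. The first term disappears because $\bar T=I$. Since $B_iM^{-1}B_i=S_i^{-1}$, the second term becomes $\operatorname{tr}\bar A$. Thus
$$\operatorname{tr}(M^{-1}\bar C)\le(1+\tau/3)\operatorname{tr}\bar A .$$
When $A_i=I$, the average of (5) says directly that $M\succeq\bar C/(1+\tau/3)$, and $M_{\rm cen}=\bar C$.

For the reconstruction error, the triangle inequality gives
$$\sqrt{\mathcal R_i(W)}\le\sqrt{\mathcal R_i(V_i)}+\|M-S_i\|_F\le\sqrt{\mathcal R_i(V_i)}+2\|V_i-W\|_F .$$
So $\mathcal R_i(W)\le(1+2\tau)\big[\mathcal R_i(V_i)+\frac2\tau\|V_i-W\|_F^2\big]$. The bracket averages to $4\min\Phi+\operatorname{tr}\bar C\le\bar{\mathcal R}(W_{\rm cen})$. This proves part 2.

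**Sharpness.** Let $Q_j$ project onto the $j$-th standard basis vector $\mathbf e_j$. Put $\Pi=I-Q_1$ and $E_j=\mathbf e_1\mathbf e_j^\top+\mathbf e_j\mathbf e_1^\top$. Take $a\in(0,1)$ and $\zeta,\varepsilon>0$, and set
$$g=1+\frac3\tau,\qquad\nu=\frac{3g}{\tau(d-1)}+\zeta,\qquad M=aQ_1+\varepsilon^2\nu\Pi .$$
For each $j=2,\dots,d$ and each sign, define a client by
$$A=aI\pm\frac{4\varepsilon}\tau E_j,\qquad T=I\pm\varepsilon E_j+3g\varepsilon^2\Big(Q_j-\frac\Pi{d-1}\Big),$$
$$S=TMT,\qquad C=\frac{AS+SA}2+\frac{I-T^{-1}}\tau .$$
Then $T^{-1}=I+\tau G(S)$ and $\bar T=I$. Put $\Lambda=Q_1+\Pi/\varepsilon$. Expanding to second order in $\varepsilon$, with $E_j^2=Q_1+Q_j$, gives
$$\lim_{\varepsilon\to0}\Lambda C\Lambda=a^2Q_1\pm\Big(a^2+\frac{2a+1}\tau\Big)E_j+\Big(a^2+\frac{4a+3g-1}\tau\Big)Q_j+\Big(a\nu-\frac{3g}{\tau(d-1)}\Big)\Pi .$$
At $a=1$ this equals $(\mathbf e_1\pm g\mathbf e_j)(\mathbf e_1\pm g\mathbf e_j)^\top+\zeta\Pi\succ0$. Also $C\to a^2Q_1$ and $A\to aI$ as $\varepsilon\to0$.

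So for $a$ near one and small $\varepsilon$, we have $0\prec C\prec A\prec I$ and $T\succ0$. By (7), $M=M_\tau$. Letting $\varepsilon\to0$, $a\to1$ and $\zeta\to0$ in that order,
$$\frac{\operatorname{tr}(M^{-1}\bar C)}{\operatorname{tr}\bar A}\longrightarrow\frac{1+(d-1)(1+\tau/3)}d .$$
Letting $d\to\infty$ proves part 3. ∎

### A.3 Proof of Theorem 4.3

Put $S_i=V_i^\top V_i$ and $B_i=I+\tau(S_i-C_i)$, which may now be indefinite. Stationarity gives $V_iB_i=W$, so
$$M=B_iC_iB_i+(B_i^3-B_i^2)/\tau .$$
Fix a unit $q\in\mathbb R^c$, and put $\epsilon_i=2\tau|V_i^\top q|^2$. The second derivative of $f_i$ along $qy^\top$ is at most $y^\top G_i(S_i)y+2|V_i^\top q|^2|y|^2$. Perturbing each $V_i$ along $qy_i^\top$ and $W$ along $qv^\top$ gives
$$\mathbb E_i\big[y_i^\top(B_i+\epsilon_iI)y_i-2y_i^\top v+|v|^2\big]\ge0\qquad\text{for all }v,y_1,\dots,y_N .$$
Hence $B_i+\epsilon_iI\succ0$ and $\mathbb E_i(B_i+\epsilon_iI)^{-1}\preceq I$. We claim that
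$$M+\frac{(B_i+\epsilon_iI)^{-1}-I}\tau\succeq\frac{C_i}{1+\tau/3}-\frac{64\epsilon_i}\tau I.\tag{10}$$

If $\epsilon_i>1/16$, the left side is at least $-I/\tau$ and the right side is at most $(3-4)I/\tau$. If $\epsilon_i\le1/16$, then by (4) it suffices to check that, for $x>-\epsilon_i$,
$$x^3-x^2+(x+\epsilon_i)^{-1}-1\ge3(x-1)^2-64\epsilon_i .$$
For $x\ge1/8$ this follows from (3). For $x<1/8$ we have $(x+\epsilon_i)^{-1}>5>1+x^2-x^3+3(x-1)^2$. This proves (10). Averaging it gives
$$M\succeq\frac{\bar C}{1+\tau/3}-128\,\mathbb E_i|V_i^\top q|^2\,I .$$

Stationarity under a common rescaling of all encoders gives $\mathbb E_i\|S_i\|_F^2\le\mathbb E_i\langle C_i,S_i\rangle$. So $\mathbb E_i\|S_i\|_F^2\le\mathbb E_i\|C_i\|_F^2$. Since $\operatorname{rank}S_i\le c$, the best $q$ satisfies
$$\mathbb E_i|V_i^\top q|^2\le\frac{\mathbb E_i\operatorname{tr}S_i}c\le\sqrt{\frac{\mathbb E_i\|C_i\|_F^2}{c}} .$$

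For the last statement, let $\Pi$ project onto $\ker\bar C$, so that $C_i\Pi=0$. Stationarity along $(W\Pi,V_1\Pi,\dots,V_N\Pi)$ gives
$$\mathbb E_i\big[\|S_i\Pi\|_F^2+\tau^{-1}\|(V_i-W)\Pi\|_F^2\big]=0 .$$
So all rows of all encoders lie in the range of $\bar C$. If $c>\operatorname{rank}\bar C$, Lemma A.3 supplies a $q$ with every $V_i^\top q=0$. The error term vanishes, which also gives the reverse inclusion of subspaces. ∎

### A.4 Proof of Theorem 4.4

Put $k=2(1+\beta)$ and choose a rational $\pi\in(0,k^{-4}]$. Set $\lambda=1-\pi+\pi k^2\ge1$ and $r^2=(d-1)\lambda/\pi$.

A fraction $1-\pi$ of the clients have $u=\mathbf e_1$. The others are split equally among $u=k\mathbf e_1\pm r\mathbf e_j$, for $j=2,\dots,d$. Each client has $C=uu^\top+\varepsilon I$. Then $\bar C=(\lambda+\varepsilon)I$. The optimum of (2) is $A^{-1}CA^{-1}$, which proves part 1.

By symmetry in the signs, $\mathbb E_i(A_i\mathbf e_1)(A_i\mathbf e_1)^\top=\operatorname{diag}(r_1,r_2,\dots,r_2)$, where
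$$r_1=(1+\beta)^2\big[(1-\pi)(1+\varepsilon)^2+\pi(k^2+\varepsilon)^2\big],\qquad r_2=k^2\lambda .$$
For small $\varepsilon>0$ we have $r_1<3(1+\beta)^2<r_2$. At $M_*=(\lambda+\varepsilon)r_1^{-1}\mathbf e_1\mathbf e_1^\top$,
$$\mathbb E_iG_i(M_*)=(\lambda+\varepsilon)(r_2/r_1-1)(I-\mathbf e_1\mathbf e_1^\top).$$
This matrix is positive semidefinite and annihilates $M_*$. So $M_*$ is the unique minimizer of the strongly convex function $\mathbb E_i\ell_i$ on the positive semidefinite cone.

By Lemma A.3, second-order stationary points minimize $\Phi$, so they satisfy $\Phi\le\mathbb E_i\ell_i(M_*)$. As $\tau\to0$, coercivity keeps the $V_i$ bounded and the penalty forces $V_i-W\to0$. Hence all their Gram matrices tend to $M_*$, uniformly over minimizers.

Stationarity gives $\mathbb E_iV_iG_i=0$ and $V_i(I+\tau G_i)=W$, with $G_i$ evaluated at $V_i^\top V_i$. Therefore
$$W\,\mathbb E_i\big[(I+\tau G_i)^{-1}G_i\big]=0 .$$
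The averaged matrix tends to one of rank $d-1$, and $M\to M_*\ne0$. So $\operatorname{rank}W=1$ for all small $\tau$.

Multiplying the inputs by $s$ is equivalent, after $W\mapsto W/s$, to replacing $\tau$ by $s^2\tau$. A small $s$ gives Assumption 3.1 and covers all $\tau\le\bar\tau$. ∎

### A.5 Proof of Theorem 4.5

**Part 1: a reference solution.** Rescale so that $a=\gamma=1$. This changes $\eta$ by a constant factor. Put $\mathcal L=(I-P)/\eta$, acting on the client index, and $\omega_{ij}=P_{ij}/\eta$. Define
$$E_i=C_i-A_i,\qquad D=(\mathcal L+2)^{-1}E,\qquad Y_i=I+D_i .$$
The matrix $2(\mathcal L+2)^{-1}$ is doubly stochastic. So the $D_i$ are symmetric, $\|D_i\|=O(\delta)$ and $2\bar D=\bar E$. Moreover,
$$\sum_{i<j}\omega_{ij}\|D_i-D_j\|_F^2\le\sum_i\langle D_i,E_i\rangle=O(Nd\delta^2).\tag{11}$$
Since $G_i(Y_i^2)=2D_i-E_i+O(\delta^2)$, the residual $R_i=(\mathcal LY)_i+G_i(Y_i^2)Y_i$ has operator norm $O(\delta^2)$.

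**Part 1: energy comparison.** Let $(W_i)$ minimize $\Psi$. Stationarity reads $W_i(I+\eta G_i)=\sum_jP_{ij}W_j$. Test this on the top singular vectors of a client with largest $\|W_i\|$. For the right singular vector $v$, we get $\|W_i\|^2v^\top A_iv\le v^\top C_iv$. So all $\|W_i\|=O(1)$.

Write $W_i=U_iY_i$, $J_i=U_i^\top U_i-I$ and $\Delta_{ij}=U_j-U_i$. Split $Y_jY_i=\Sigma_{ij}+\Xi_{ij}$ into its symmetric and skew parts. Direct expansion gives
$$\begin{aligned}\|W_i-W_j\|_F^2-\|Y_i-Y_j\|_F^2={}&\langle J_i,Y_i(Y_i-Y_j)\rangle+\langle J_j,Y_j(Y_j-Y_i)\rangle\\&+\langle\Delta_{ij}^\top\Delta_{ij},\Sigma_{ij}\rangle-2\operatorname{tr}(U_i^\top\Delta_{ij}\Xi_{ij}).\end{aligned}$$
Sum over edges, and add the expansion of $\ell_i(Y_i^2+Y_iJ_iY_i)$. With $Y$ padded by zero rows and $\delta$ small, we obtain
$$0\ge\Psi(W)-\Psi(Y)\ge\sum_i\Big(\frac{\|J_i\|_F^2}8+\frac{\langle J_i,Y_iR_i\rangle}2\Big)+\sum_{i<j}\omega_{ij}\Big(\frac{\|\Delta_{ij}\|_F^2}4-\operatorname{tr}(U_i^\top\Delta_{ij}\Xi_{ij})\Big).$$
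The skew part is the commutator $\Xi_{ij}=\frac12[D_j-D_i,D_i]$. So $\|\Xi_{ij}\|_F=O(\delta)\|D_i-D_j\|_F$. Young's inequality and (11) now give
$$\sum_i\|J_i\|_F^2+\sum_{i<j}\omega_{ij}\|\Delta_{ij}\|_F^2=O(Nd\delta^4).$$

By the definition of $\rho$, $\mathbb E_i\|U_i-\bar U\|_F^2=O(d\delta^4\eta/\rho)$. Hence $\mathbb E_i\|W_i-\bar W\|_F^2=O(d\delta^2+d\delta^4\eta/\rho)$. Both $\mathbb E_iW_i^\top W_i$ and $M_{\rm cen}$ lie within $O(d\delta^2)$ of $I+\bar E$ in trace norm. Part 1 follows from
$$\bar W^\top\bar W=\mathbb E_iW_i^\top W_i-\mathbb E_i(W_i-\bar W)^\top(W_i-\bar W).$$

**Part 2: a twisted configuration.** Define the $4\times4$ matrices
$$O_t=\begin{pmatrix}\cos t&-\sin t\\\sin t&\cos t\end{pmatrix}\otimes I_2,\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $ZO_t=O_{-t}Z$, and each $O_tZ$ is a symmetric involution with zero diagonal. Put
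$$\theta=\frac{2\pi}n,\qquad k=\big\lceil\sqrt{\eta/\rho}\,\big\rceil,\qquad\rho_k=\frac{1-\cos k\theta}4,\qquad\varepsilon=\sqrt{\frac{\sin\theta}{\sin k\theta}} .$$
For small $\rho/\eta$ we have $k\theta\le3\sqrt\eta+\theta\le1$. So $\varepsilon^2\le2/k\le2\sqrt{\rho/\eta}$ and $\rho_k\le k^2\rho\le4\eta$.

For each group $j\in\mathbb Z/n$, let
$$H_j=O_{-j(k+1)\theta}Z,\qquad Y_j=O_{j\theta}(I+\varepsilon H_j)=O_{j\theta}+\varepsilon O_{-jk\theta}Z .$$
Then $\sum_jY_j=0$ and $\sum_jH_j=0$.

The skew part of $Y_{j+1}Y_j^\top$ is that of $O_\theta+\varepsilon^2O_{-k\theta}$, which vanishes by the choice of $\varepsilon$. This product is also close to $I$. Therefore
$$T_j:=Y_j^{-1}Y_{j+1}=Y_j^{-1}(Y_{j+1}Y_j^\top)Y_j^{-\top}$$
is symmetric positive definite. Set
$$\Gamma_j:=\frac{T_j+T_{j-1}^{-1}-2I}{8\eta}=-\frac1\eta(I+\varepsilon H_j)^{-1}(\rho I+\varepsilon\rho_kH_j).$$
On the eigenspaces $H_j=\pm1$, this matrix acts as scalars $g_\pm=O((\rho/\eta)^{1/4})$ that do not depend on $j$.

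**Part 2: the data.** For the surrogate, give group $j$ the matrix $C_j=\frac12(I+\chi H_j)$. For masking, give it $C_j=\frac{1-p}2(I+\chi H_j)$, so that $A_j=\frac12(I+(1-p)\chi H_j)$. In both cases $M_{\rm cen}=\gamma I$.

We choose $\chi$ and $\gamma'$ so that $S_j=\gamma'(I+\varepsilon H_j)^2$ satisfies $G_j(S_j)=\Gamma_j$. In the two cases this means, respectively,
$$\gamma'(1\pm\varepsilon)^2-\tfrac12(1\pm\chi)=g_\pm,\qquad\tfrac{\gamma'}2\big(1\pm(1-p)\chi\big)(1\pm\varepsilon)^2-\tfrac{1-p}2(1\pm\chi)=g_\pm .$$
At $\varepsilon=g_\pm=0$, a solution is $(\gamma',\chi)=(\gamma,0)$. There the Jacobian columns are nonzero multiples of $(1,1)$ and $(1,-1)$. The implicit function theorem gives a solution with $|\gamma'-\gamma|+|\chi|=O((\rho/\eta)^{1/4})$. For small $\rho/\eta$, Assumption 3.1 holds and $\|A_j-I\|\le3/4$.

**Part 2: the landscape.** First let $N=n$. Strong convexity gives $\ell_j(S)\ge\ell_j(S_j)+\frac12\langle\Gamma_j,S-S_j\rangle$, with equality only at $S_j$. Also,
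$$\sum_j\Big(8\eta\langle\Gamma_j,W_j^\top W_j\rangle+\|W_{j+1}-W_j\|_F^2\Big)=\sum_j\|W_jT_j^{1/2}-W_{j+1}T_j^{-1/2}\|_F^2 .$$
So the minimizers of $\Psi$ are exactly the configurations $W_j=\sqrt{\gamma'}\,QY_j$ with $Q^\top Q=I$. They have Gram matrices $S_j$ and mean zero.

At any stationary point, $W_{j+1}=W_j(2I+8\eta G_j)-W_{j-1}$. So all columns of all encoders lie in a space of dimension at most $8<c$. By Lemma A.2, every second-order stationary point is a minimizer.

**Part 2: the dynamics.** Now allow any group size. Write the update as $\frac34\big(W_i-\frac{4\eta}3\nabla f_i(W_i)\big)$ plus one quarter of the neighbors' average. By Lemma A.4, the set where all $\|W_i\|\le2$ is invariant.

On this set $-5I\preceq\nabla^2f_i\preceq13I$, so $\eta\|\nabla^2\Psi\|\le\frac{13}{30}+\frac12<1$. By Fact A.1, almost every trajectory converges to a second-order stationary point.

At the limit, clients in one group share the value of $\frac14W_i+\eta\nabla f_i(W_i)$. This map is strictly monotone on the ball, because $5\eta<1/4$. So their encoders coincide. The column-space argument then applies unchanged, and the limit is a global minimizer. On configurations that are constant on groups, $\Psi$ is $N/n$ times the objective for $N=n$. So the limit is one of the configurations above. ∎

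### A.6 Proof of Theorem 5.1

We use second moments proportional to matrices $X_0,X_1\succeq0$ with unit diagonal and $X_1\succ0$. A small constant of proportionality ensures Assumption 3.1. After rescaling the encoder and the step size, the dynamics are those of (1) with
$$C_i=X_i,\qquad A_i=I+\kappa X_i .$$
Here $\kappa=0$ for the surrogate and $\kappa=1/\beta$ for masking.

Local training maps $W$ to $WT_i(M)$, where $T_i(M)$ is the ordered product of the $K$ factors $I-\eta G_i$ along the local trajectory. With $\varepsilon=1/N$, one round is
$$M^+=\bar T^\top M\bar T,\qquad\bar T=(1-\varepsilon)T_0(M)+\varepsilon T_1(M).$$

**Step 1: local training can reverse a missing direction.** Take
$$X_1=I+\frac1{10}\begin{pmatrix}0&3&4\\3&0&0\\4&0&0\end{pmatrix},\qquad w=(1,1,1)^\top .$$
The eigenvalues are $(x_1,x_2,x_3)=(\frac32,1,\frac12)$, with eigenvectors $(5,3,4)$, $(0,4,-3)$ and $(-5,3,4)$. In this step we use the corresponding orthonormal basis, in which $w_1,w_2,w_3>0$. Since $w_3\ne0$, there is a unit $u\perp w$ with $u_2>0$ and $w_1u_2-w_2u_1<0$.

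For $\kappa=0$ and $M=ww^\top$, the continuous-time limit of local training is $\dot T=T(X_1-T^\top MT)$ with $T(0)=I$. Both $w(t)=T^\top w$ and $y(t)=T^\top u$ solve $\dot v=(X_1-w(t)w(t)^\top)v$. In particular, $w(t)$ is a positive multiple of $e^{tX_1}w$ and tends to $\sqrt{x_1}\,\mathbf e_1$.

Put $D_k=w_1(t)y_k(t)-w_k(t)y_1(t)$. Differentiating gives
$$\dot D_k=(x_1+x_k-|w(t)|^2)D_k,\qquad\frac{d}{dt}\frac{y_1}{w_1}=-\frac{w_2D_2+w_3D_3}{w_1}.$$
Thus $D_2=-e^{(1+o(1))t}$ and $|D_3|\le e^{(1/2+o(1))t}$. Since $w_2(t),w_3(t)=O(e^{-t/2})$, it follows that
$$|y_1|,|y_3|\le e^{(1/2+o(1))t},\qquad y_2=-e^{(1+o(1))t}.$$
Hence $u^\top T(t)u=\langle u,y(t)\rangle\to-\infty$. Fix $\tau$ with $u^\top T(\tau)u<0$.

**Step 2: the majority.** In the original coordinates, take a unit $v\perp w,u$. For small $r>0$, set
$$X_0=\tilde w\tilde w^\top+r^2vv^\top,\qquad\tilde w_j=\sqrt{1-r^2v_j^2}.$$
This matrix has unit diagonal and rank two, and its kernel tends to the span of $u$ as $r\to0$. The majority's optimum is $M_0=X_0(I+\kappa X_0)^{-1}$, and $G_0(M_0)=0$.

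From now on, $u$ denotes a unit kernel vector of $X_0$. By continuous dependence of the flow and convergence of Euler's method, for small $r$, small $\kappa\ge0$ and large $K$,
$$u^\top T_1(M_0)u<0.\tag{12}$$

**Step 3: collapse near $M_0$.** Use an eigenbasis of $X_0$ with $u=\mathbf e_3$. Then $M_0=\operatorname{diag}(m_1,m_2,m_3)$ with $m_3=0$, and $A_0=\operatorname{diag}(a_1,a_2,a_3)$ with $a_3=1$.

Write $M=M_0+\Delta\succeq0$. Let $\xi$ collect the entries of $\Delta$ other than $\Delta_{33}$. Let $M_{[2]}$ be the leading $2\times2$ block of $M$, and put
$$m=\det M/\det M_{[2]}=\Delta_{33}+O(|\xi|^2).$$
Then $(\xi,m)$ are smooth local coordinates, and $m\ge\lambda_{\min}(M)\ge0$.

To first order, one majority step multiplies $\Delta_{jk}$ by $1-\frac\eta2(a_j+a_k)(m_j+m_k)$. For small $\eta$, this factor lies in $(0,1)$, except that it equals one for $j=k=3$. Majority steps also preserve the set $\xi=0$. So in a fixed neighborhood of $M_0$ there are $\vartheta<1$ and $L$, independent of small $\varepsilon$, such that
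$$|\xi^+|\le\vartheta|\xi|+L\varepsilon.\tag{13}$$

Write $\bar T=I+U$, so that $U=O(\|\Delta\|+\varepsilon)$. Let $O_2$ denote $O(\|\Delta\|^2+\varepsilon^2)$. Since $M^+=M+U^\top M_0+M_0U+O_2$, we have $m^+=gm$ with
$$g=(\det\bar T)^2\,\frac{\det M_{[2]}}{\det M^+_{[2]}}=1+2U_{33}+O_2 .$$
The linearization above gives
$$U_{33}=-\tau m+\varepsilon\big(u^\top T_1(M_0)u-1\big)+O_2 .$$
Use (12), shrink the neighborhood and enlarge $L$. For small $\varepsilon$ we obtain $0\le g\le1-\varepsilon+L|\xi|^2$.

Suppose $|\xi|,m<r_0$ at some round, and count time from that round. While the trajectory stays in the neighborhood, (13) gives $|\xi^{(t)}|\le\vartheta^tr_0+L\varepsilon/(1-\vartheta)$. For small $\varepsilon$ it follows that
$$m^{(t)}\le r_0\exp\Big(\frac{2Lr_0^2}{1-\vartheta^2}\Big)e^{-\varepsilon t/2}.$$
Choose $r_0$ small, independently of $\varepsilon$. By induction the trajectory never leaves the neighborhood, and $\lambda_{\min}(M^t)\to0$ geometrically.

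**Step 4: random initialization.** At $\varepsilon=0$, FedAvg is gradient descent on $f_0$. For large $K$, Lemma A.4 and Fact A.1 show that it converges almost surely to a second-order stationary point. That point is optimal. Indeed, if it has rank three then $G_0=0$, and otherwise Lemma A.2 applies. So $M^t\to M_0$ almost surely.

In particular, $|\xi|,m<r_0$ holds at some finite round. By continuity in $\varepsilon$, it holds at that round for all small enough $\varepsilon$. Step 3 and dominated convergence complete the proof. ∎
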